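# The logarithmic scale in robust Rayleigh regression is admissible up to three channels

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum density power divergence estimator of a Rayleigh or exponential regression model depends on the scale in which the response is written. Among power transformations, the logarithm has recently been recommended. This paper asks whether some other transformation, of arbitrary form, is more efficient than the logarithm for every design and every value of the coefficients, with the same tuning parameter. The answer depends on the number $d$ of independent channels observed at each pixel. The logarithm is minimax for every $d$, and it is admissible if and only if $d\le 3$. For $d\ge4$ a smooth transformation is constructed which always gives a strictly smaller total asymptotic variance. The threshold comes from the Fujita exponent of a semilinear heat inequality. For normal linear regression, the untransformed response is admissible if and only if $d\le4$. Two further results concern a single channel. When the linear predictor is confined to a long interval, the largest possible gain over the logarithm is found with its exact constant, and power transformations attain the fraction $1/\pi^2$ of it. For one-way layouts, every transformation is matched by a power transformation, simultaneously in maximum variance and maximum gross error sensitivity.

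## 1 Introduction

Under fully developed speckle, the magnitude of a Synthetic Aperture Radar (SAR) pixel is Rayleigh distributed and its intensity is exponential. Regression models for these data can be fitted robustly with the minimum density power divergence (DPD) estimators of Basu et al. (1998) and Ghosh and Basu (2013). Unlike the maximum likelihood estimator (MLE), they change when the response is transformed or, equivalently, when the dominating measure is changed. The choice of that measure is raised as a problem in Eguchi (2024).

The closest earlier work is Martín (2026), who computes the asymptotic variance and the influence function for the powers $T^c$ of the intensity, with $\log T$ for $c=0$. The logarithm is recommended there, partly because it is the only power that never loses efficiency through the heterogeneity of the sample. It is not the best power in every respect: for homogeneous samples, some negative exponents have a smaller variance. That comparison involves one channel and a one-parameter family of transformations. The recent optimality theory of Roy et al. (2026) optimizes the function which generates the divergence, and keeps the dominating measure fixed.

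Here the transformation is treated as a decision, and all transformations are allowed. The question is whether one of them improves on the logarithm for all designs and all coefficients at once. Since a pixel is often recorded in several channels, the response is a vector of $d$ independent intensities.

The logarithm is shown to be minimax for every $d$ (Theorem 3.1). The main result is that it is the only minimax scale for $d\le3$, and that it is strictly dominated for $d\ge4$, whatever the tuning parameter (Theorem 3.2). With normal errors the usual minimum DPD estimator is dominated exactly when $d\ge5$. For one channel, the second order minimax risk on a bounded range is obtained (Theorem 4.1), and the power family is proven to be sufficient for worst-case comparisons in one-way layouts (Theorem 5.1).

Theorem 3.2 is a phenomenon of the type found by Stein (1956), although it concerns the asymptotic variances of regular estimators. Its nearest analogue is the inadmissibility, from dimension five, of the unbiased estimator of the loss of a normal mean (Johnstone, 1988; see Fourdrinier and Wells, 2012). In the normal case the differential inequality used below, and the form of its solution, are Johnstone's. Reducing admissibility to a differential inequality is the method of Brown (1979), and a critical dimension four appears in a different location problem in Berger (1976). In the exponential case the inequality is the parabolic one associated with Fujita (1966). The admissibility proof combines the idea of Blyth (1951) with the rescaled test functions of Mitidieri and Pohozaev (2001) and Zhang (2001). Theorem 3.1 uses Hunt–Stein averaging, and Theorem 4.1 uses the cosine-squared prior of Levit (1980) and Bickel (1981). Theorem 5.1 is in the spirit of the fixed ray property of abelian groups (Conze and Guivarc'h, 1974).

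Section 2 defines the scales and their risk. Section 3 treats minimaxity and admissibility, Section 4 a bounded range and Section 5 one-way layouts. The proofs are collected in the Appendix.

## 2 The model and the class of scales

### 2.1 Multichannel log-linear regression

Let $T_{il}$, $i=1,\dots,n$, $l=1,\dots,d$, be independent exponential variables with $\log \mathrm E[T_{il}]=x_i^\top\beta_l$. A *design* is an $n\times k$ matrix $\mathbb X$, with rows $x_i^\top$, which has full column rank and whose column space contains the constants. Both $n$ and $k$ are arbitrary, and $G=\frac1n\mathbb X^\top\mathbb X$.

With $Y_i=(\log T_{il})_{l}$ and $\eta_i=(x_i^\top\beta_l)_l$, the model is $Y_i=\eta_i+U_i$. The errors are independent copies of a vector $U$ with density $f$ and score $s=-\nabla\log f$ given by

$$\text{(E)}\qquad f(u)=\prod_{l=1}^d\exp\{u_l-e^{u_l}\},\qquad s(u)=(e^{u_l}-1)_l .$$

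For comparison, the normal linear model with known covariance matrix is also considered:

$$\text{(N)}\qquad f(u)=(2\pi)^{-d/2}e^{-|u|^2/2},\qquad s(u)=u .$$

The tuning parameter $\lambda>0$ is fixed throughout, and

$$p=1+\lambda,\qquad q=1+2\lambda,\qquad h=f^\lambda s .$$

For $t>0$ it holds that $\int sf^t=0$ and $\int ss^\top f^t=j_tI_d$. Here $j_t=t^{-1}\{\Gamma(t)t^{-t}\}^d$ in (E), and $j_t=(2\pi)^{-d(t-1)/2}t^{-d/2-1}$ in (N). In particular $j_1=1$.

### 2.2 Arbitrary transformations of the response

Let $g$ be a diffeomorphism of $\mathbb R^d$ onto an open set, and $m=|\det Dg|^{-\lambda}$. By a change of variables, the minimum DPD estimator based on $g(Y_1),\dots,g(Y_n)$ minimizes

$$\sum_{i=1}^n\Big\{\int m(y)f^{p}(y-\eta_i)\,dy-\frac p\lambda\,m(Y_i)f^\lambda(Y_i-\eta_i)\Big\}. \tag{1}$$

Accordingly, a *scale* is any measurable function $m:\mathbb R^d\to(0,\infty)$ such that $\mathrm E[m(\eta+U)^2|h(U)|^2]<\infty$ for every $\eta$. It corresponds to the dominating measure $m^{-1/\lambda}dy$. Every smooth scale comes from a smooth transformation, namely

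$$g(y)=\Big(\int_0^{y_1}m^{-1/\lambda}(t,y_2,\dots,y_d)\,dt,\;y_2,\dots,y_d\Big).$$

Proportional scales give the same estimator. The constant scale is the logarithmic scale in (E) and the untransformed response in (N). For $d=1$, the power $T^c$ gives $m(y)=e^{-c\lambda y}$, which is a scale when $c<1+\frac1{2\lambda}$.

### 2.3 The risk of a scale

The estimating equation of (1) is $\sum_i\psi_{\eta_i}(Y_i-\eta_i)\otimes x_i=0$, where

$$\psi_\eta(u)=m(\eta+u)h(u)-\mathrm E[m(\eta+U)h(U)].$$

The matrices

$$J(\eta)=\mathrm E[\psi_\eta s^\top]=\mathrm E[m(\eta+U)f^\lambda ss^\top],\qquad K(\eta)=\mathrm E[\psi_\eta\psi_\eta^\top]$$

are symmetric and positive definite. For a matrix function $M$ write $[M]=\frac1n\sum_iM(\eta_i)\otimes x_ix_i^\top$. The sandwich matrix and the *risk* of $m$ are

$$\Sigma_m=[J]^{-1}[K][J]^{-1},\qquad r_m(\mathbb X,\beta)=\frac1{dk}\operatorname{tr}\{(I_d\otimes G)\Sigma_m\}. \tag{2}$$

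Under the usual regularity conditions, $\Sigma_m$ is the asymptotic variance-covariance matrix when the design is replicated (Ghosh and Basu, 2013). The results below are statements about (2) and do not use those conditions. The risk is the total asymptotic variance of the fitted linear predictors, relative to that of the MLE. It is invariant under linear reparametrizations.

For the constant scale, $\Sigma_1=\varphi_d\,I_d\otimes G^{-1}$ and

$$r_1(\mathbb X,\beta)=\varphi_d=j_q/j_p^2$$

for all $(\mathbb X,\beta)$. In (E), $\varphi_1$ is the factor $\varphi(\lambda)$ of Martín (2026). A scale is *admissible* if no other scale has a risk which is never larger and is smaller for some $(\mathbb X,\beta)$.

## 3 Comparison of efficiency

### 3.1 Minimaxity and admissibility

**Theorem 3.1.** *In (E) and (N), for every $d\ge1$, every $\lambda>0$ and every scale $m$,*

$$\sup_{\mathbb X,\beta}r_m(\mathbb X,\beta)\ge\varphi_d .$$

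Hence the constant scale is minimax. Whether it can be improved depends only on the dimension.

**Theorem 3.2.** *Let $\lambda>0$.*

*a) Consider (E) with $d\le3$, or (N) with $d\le4$. If $r_m(\mathbb X,\beta)\le\varphi_d$ for all $(\mathbb X,\beta)$, then $m$ is constant almost everywhere. The constant scale is therefore admissible, and it is the unique minimax scale.*

*b) Consider (E) with $d\ge4$, or (N) with $d\ge5$. For every $\delta\in(0,1)$ there is a $C^\infty$ scale $m$, with $1-\delta\le m\le1$, such that*

$$\sum_{l=1}^d\Sigma_{m,ll}\prec d\,\varphi_d\,G^{-1}\quad\text{for all }(\mathbb X,\beta), \tag{3}$$

*where $\Sigma_{m,ll}$ is the block of $\Sigma_m$ associated with $\beta_l$. In particular, $r_m(\mathbb X,\beta)<\varphi_d$ for all $(\mathbb X,\beta)$.*

The symbols $\prec$ and $\preceq$ refer to the positive definite order. The scale in b) depends neither on the design nor on the coefficients. By (3), it reduces the variance of every linear contrast, summed over the channels. Its estimating function is bounded, and so is its influence function.

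### 3.2 Origin of the critical dimension

Let $f_t=|s|^2f^t/(d\,j_t)$, which is a probability density, and let $\ell=f_p-f_q$. For a function $b$ define

$$P_tb(\eta)=\int b(\eta+u)f_t(u)\,du,\qquad \mathcal Lb=P_pb-P_qb,\qquad Q_b(\eta)=\frac{\operatorname{tr}\operatorname{Var}[b(\eta+U)h(U)]}{d\,j_q}.$$

It is proven in the Appendix that every minimax scale is proportional to $1+b$, for a function $b$ such that

$$2\mathcal Lb\ge Q_b\quad\text{on }\mathbb R^d. \tag{4}$$

The behaviour of $\mathcal L$ on slowly varying functions is determined by the first moments of $\ell$. Write $u=(\tau,\zeta)$ in orthonormal coordinates, with $\tau=d^{-1/2}\sum_lu_l$ and $\zeta\in\mathbb R^{d-1}$. Let $\Psi$ be the digamma function.

**Proposition 3.1.** *In (E), $\int\tau\ell=\alpha_d$, $\int\zeta\ell=0$ and $\int\zeta\zeta^\top\ell=2\sigma_dI_{d-1}$, where*

$$\alpha_d=\sqrt d\,\{\mu(p)-\mu(q)\},\qquad \mu(t)=\Psi(t)-\log t+\frac1{dt},$$

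$$2\sigma_d=\Psi'(p)-\Psi'(q)+\frac2d\Big(\frac1p-\frac1q\Big).$$

*For every $\lambda>0$ it holds that $\sigma_d>0$, $\alpha_1>0$, and $\alpha_d<0$ for $d\ge2$. In (N), $\int u\ell=0$ and $\int uu^\top\ell=(1+\frac2d)(\frac1p-\frac1q)I_d$.*

*Remark 3.1.* The following heuristic explains the two thresholds. For $b=-v$ slowly varying, (4) resembles $-\Delta v\gtrsim v^2$ in (N). This is the inequality of Johnstone (1988), which has positive solutions from dimension five. In (E) the skewness of the errors produces the drift $\alpha_d\ne0$, and (4) resembles

$$-\alpha_d\,\partial_\tau v-\sigma_d\,\Delta_\zeta v\ge\tfrac12v^2 .$$

The overall brightness $\tau$ acts as time, and the $d-1$ contrasts between channels act as space. The power $2$ exceeds the Fujita exponent $1+2/(d-1)$ exactly when $d\ge4$. Three channels are the critical case.

## 4 A bounded dynamic range

In this section and the next, the model is (E) with $d=1$. Let $\varphi=\varphi_1$ and

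$$\alpha=\alpha_1=\Psi(2+\lambda)-\Psi(2+2\lambda)+\log\frac{1+2\lambda}{1+\lambda}.$$

For the power scale $m_c(y)=e^{-c\lambda y}$ the ratio $K/J^2$ is constant. It is the scalar factor $\omega_c=\omega_c(\lambda)$ of Martín (2026).

Let $\rho_R(m)$ be the supremum of $r_m(\mathbb X,\beta)$ over the pairs for which every $\eta_i$ belongs to $[-R/2,R/2]$. Thus $e^R$ bounds the ratio between the largest and the smallest mean intensity.

**Theorem 4.1.** *For every $\lambda>0$, as $R\to\infty$,*

$$\inf_m\rho_R(m)=\varphi\Big\{1-\frac{4\pi^2\alpha^2}{R^2}+o(R^{-2})\Big\}.$$

*For the power scales, $\rho_R(m_c)=\omega_c\cosh^2(c\lambda R/2)$ and*

$$\inf_c\rho_R(m_c)=\varphi\Big\{1-\frac{4\alpha^2}{R^2}+o(R^{-2})\Big\}.$$

On a bounded range the logarithm can therefore be improved even with one channel, and the best scales are not powers. The possible gain is small for long ranges. For $\lambda=0.5$, $\alpha\simeq0.068$ and the leading term of the relative gain is about $0.18/R^2$.

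## 5 Efficiency and robustness in one-way layouts

In a one-way layout each population is fitted separately. For a population with parameter $\eta$, the influence function at $y=\eta+u$ is $\mathcal{IF}_{m,\eta}(u)=\psi_\eta(u)/J(\eta)$. The asymptotic variance and the gross error sensitivity are

$$V_m(\eta)=\mathrm E[\mathcal{IF}_{m,\eta}^2(U)],\qquad \gamma_m(\eta)=\operatorname*{ess\,sup}_u|\mathcal{IF}_{m,\eta}(u)| .$$

For a power scale these three objects do not depend on $\eta$. They are denoted by $\mathcal{IF}_c$, $\omega_c$ and $\gamma_c^*$.

**Theorem 5.1.** *Let $m$ be a scale with $\sup_\eta V_m(\eta)<\infty$. There is $c<1+\frac1{2\lambda}$ such that $\mathcal{IF}_c$ belongs to the closed convex hull of $\{\mathcal{IF}_{m,\eta}:\eta\in\mathbb R\}$ in $L^2(f)$. In particular, for this same $c$,*

$$\omega_c\le\sup_\eta V_m(\eta)\qquad\text{and}\qquad\gamma_c^*\le\sup_\eta\gamma_m(\eta).$$

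Consequently, the trade-off between variance and gross error sensitivity obtained by varying $(c,\lambda)$ cannot be improved, in the worst case over $\eta$, by any other transformation of the response.

## 6 Concluding remarks

The status of the constant scale among all scales is the same for every $\lambda>0$. It is always minimax, and its admissibility is as follows.

| Model and scale | $d\le3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| Exponential or Rayleigh, logarithm | admissible | inadmissible | inadmissible |
| Normal, untransformed response | admissible | admissible | inadmissible |

For one channel, these results support both the recommendation of the logarithm for general designs and the restriction to powers for the comparison of populations. The domination in Theorem 3.2 b) concerns the total variance at a fixed $\lambda$. It is obtained by a small perturbation, and neither a gain of practical size nor a smaller gross error sensitivity is claimed for it.

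## Appendix: Proofs

**Notation.** The letters $C$ and $C'$ denote positive finite constants which may change from line to line, and $\|\cdot\|_F$ is the Frobenius norm. The densities $f_p$ and $f_q$ have moments of all orders. For a $d\times d$ matrix $A$, let

$$F(A,\eta)=2\operatorname{tr}\{AJ(\eta)\}-\operatorname{tr}\{AK(\eta)A^\top\}=d-\mathrm E|A\psi_\eta(U)-s(U)|^2. \tag{5}$$

**(P1) Perturbations of the constant scale.** If $m=1+b$, then $\mathrm E[h(U)]=0$ gives

$$\operatorname{tr}J=d\,j_p(1+P_pb),\qquad\operatorname{tr}K=d\,j_q(1+2P_qb+Q_b).$$

Hence

$$F\big(\tfrac{j_p}{j_q}I_d,\eta\big)=\frac d{\varphi_d}\{1+2\mathcal Lb(\eta)-Q_b(\eta)\}. \tag{6}$$

Moreover $(P_qb)^2\le Q_b\le P_q(b^2)$. The first inequality is the Cauchy–Schwarz inequality for the covariance of $b(\eta+U)h(U)$ and $h(U)$.

**(P2) Variables which change sign.** If $P(Z\ge0)\ge\epsilon$ and $P(Z\le0)\ge\epsilon$, then $|Z-\mathrm EZ|\ge|\mathrm EZ|$ with probability at least $\epsilon$. Therefore $\mathrm E[Z^2]\le(1+1/\epsilon)\operatorname{Var}[Z]$.

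**(P3) Averages over a design.** After a reparametrization, $G=I_k$. Then $[M]=W^\top\operatorname{diag}\{M(\eta_i)\}W$, where $W$ has row blocks $n^{-1/2}I_d\otimes x_i^\top$ and $W^\top W=I$. Thus $M\mapsto[M]$ preserves the order and the identity matrix. Since $WW^\top\preceq I$, also $[M]^2\preceq[M^2]$ for symmetric $M$.

**Lemma A.1.** *Let $\Omega\subset\mathbb R^d$ be nonempty. Suppose that $r_m(\mathbb X,\beta)\le\rho<\infty$ whenever all the $\eta_i$ belong to $\Omega$.*

*a) For every finitely supported probability $\nu$ on $\Omega$, the matrices $J_\nu=\int J\,d\nu$ and $K_\nu=\int K\,d\nu$ satisfy $\operatorname{tr}(J_\nu^{-1}K_\nu J_\nu^{-1})\le d\rho$.*

*b) There is a matrix $A$ such that $F(A,\eta)\ge d/\rho$ for all $\eta\in\Omega$.*

*Proof.* a) By continuity, assume that $\nu$ has positive rational weights at $L$ points. Take $L$ groups of observations with these points as linear predictors. Let their sizes be multiples of $2^N$ and proportional to the weights. The design consists of the $L$ group indicators and $N$ further columns with zero coefficients. Inside each group, these further columns run equally often through all the patterns in $\{-1,1\}^N$.

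Distinct columns are orthogonal inside each group. Hence $[J]$, $[K]$ and $I_d\otimes G$ split into one $d\times d$ block per column. For each of the last $N$ columns the blocks are $J_\nu$, $K_\nu$ and $I_d$. Therefore

$$\rho\ge\frac N{d(N+L)}\operatorname{tr}(J_\nu^{-1}K_\nu J_\nu^{-1}),$$

and it suffices to let $N\to\infty$.

b) For a positive definite $d\times d$ matrix $M$, $\operatorname{tr}M\operatorname{tr}M^{-1}\ge d^2$. By a),

$$\max_A\int F(A,\eta)\,d\nu(\eta)=\operatorname{tr}(J_\nu K_\nu^{-1}J_\nu)\ge d/\rho .$$

Each $F(\cdot,\eta)$ is concave and tends to $-\infty$ at infinity, because $K(\eta)$ is positive definite. Apply the minimax theorem to the probabilities on a finite subset of $\Omega$. It shows that the compact sets $\{A:F(A,\eta)\ge d/\rho\}$, $\eta\in\Omega$, have the finite intersection property. Hence they have a common point. $\square$

The next lemma shows that the centring in $Q_b$ does not hide the size of $b$.

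**Lemma A.2.** *Let $b=m-1$ for a scale $m$, and let $z\in\mathbb R^d$ with $z_1\ne0$. There are a closed ball $D$ and a constant $C$, independent of $m$ and $\eta$, such that*

$$\int_Db(\eta+u)^2du\le C\{Q_b(\eta)+Q_b(\eta+z)\}. \tag{7}$$

*If $d=1$ and $z=\pm1$, then also*

$$\int b(\eta+u)^2f^q(u)\,du\le C\{Q_b(\eta)+Q_b(\eta+z)\}. \tag{8}$$

*Proof.* Choose $D$ such that $D$ and $D-z$ lie in $\{u_1>0\}$. On these two balls, $f$ and the first component $h_1$ of $h$ are bounded away from zero. Keeping only that component and those balls in the variances gives, for $a\in\{0,z\}$,

$$\min_{\xi\in\mathbb R}\int_D\Big\{b(\eta+u)-\frac\xi{h_1(u-a)}\Big\}^2du\le C\,Q_b(\eta+a).$$

The functions $1/h_1$ and $1/h_1(\cdot-z)$ are linearly independent on $D$. Otherwise the analytic functions $h_1$ and $h_1(\cdot-z)$ would be proportional on $\mathbb R^d$, although their zero sets $\{u_1=0\}$ and $\{u_1=z_1\}$ differ. In a Hilbert space, the norm is bounded by a constant times the sum of the distances to two given distinct lines through the origin. This proves (7).

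Now let $d=1$, $\bar Q=Q_b(\eta)+Q_b(\eta+z)$ and $\xi=\mathrm E[b(\eta+U)h(U)]$. By (7),

$$\xi^2\int_Df\le2\int_D\{b(\eta+u)h-\xi\}^2f+2\int_Db(\eta+u)^2h^2f\le C\bar Q .$$

Thus $P_q(b^2)(\eta)\le C\bar Q$. Exchanging the two points gives $P_q(b^2)(\eta+z)\le C\bar Q$. Finally $f^q(u)\le C\{f_q(u)+f_q(u-z)\}$, where the first term suffices for $|u|\ge\frac12$ and the second for $|u|\le\frac12$. This proves (8). $\square$

*Proof of Proposition 3.1.* Consider (E). Under $f_t$, an index $l$ is chosen uniformly, and given $l$ the variables $W_a=e^{u_a}$ are independent. For $a\ne l$ they are gamma with shape and rate $t$, so that $\log W_a$ has mean $\Psi(t)-\log t$ and variance $\Psi'(t)$. The law of $W_l$ is that gamma law weighted by $(w-1)^2$. For a gamma variable $W$ with these parameters,

$$\frac{\mathrm E[(W-1)^2W^z]}{\mathrm E[(W-1)^2]}=\Big(1+\frac{z+z^2}t\Big)\mathrm E[W^z].$$

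The weighting therefore adds $1/t$ to the mean of the logarithm and $2/t-1/t^2$ to its variance. It follows that every coordinate has mean $\mu(t)$ under $f_t$.

Let $v$ be a unit vector orthogonal to $(1,\dots,1)$. Given $l$, the second moment of $v^\top u$ is $\Psi'(t)+2v_l^2/t$, whose average over $l$ is $\Psi'(t)+2/(dt)$. The formulas follow, and $\sigma_d>0$ because $\Psi'$ decreases. The classical bounds

$$\frac1{2t^2}<\Psi'(t)-\frac1t<\frac1{t^2}$$

show that $\mu'<0$ for $d=1$ and $\mu'>0$ for $d\ge2$.

In (N), $f_t$ is spherically symmetric and $\int|u|^2f_t=(d+2)/t$. $\square$

*Proof of Theorem 3.1.* Suppose that $\rho=\sup r_m$ is finite, and take $A$ from Lemma A.1 with $\Omega=\mathbb R^d$. By (5), $A\ne0$ and $\mathrm E|A\psi_\eta|^2\le4d$ for all $\eta$.

Let $a^\top$ be a nonzero row of $A$. The variable $m(\eta+U)a^\top h(U)$ has the sign of $a^\top s(U)$, which takes both signs with positive probability. By (P2), its second moment is bounded in $\eta$. Since $(a^\top h)^2f$ is bounded away from zero on some ball,

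$$\sup_{y}\int_{y+[0,1]^d}m^2<\infty. \tag{9}$$

For $R\ge1$ put $m_R(u)=R^{-d}\int_{[0,R]^d}m(\eta+u)\,d\eta$. By (9) these functions are uniformly bounded, and $m_R(u)-m_R(0)\to0$ for each $u$. Along a subsequence they converge pointwise to a constant $\bar m\ge0$.

By (5), $F(A,\eta)$ is a concave functional of $m(\eta+\cdot)$. Averaging over $\eta\in[0,R]^d$, Jensen's inequality and dominated convergence give

$$\frac d\rho\le2\bar m\,j_p\operatorname{tr}A-\bar m^2j_q\operatorname{tr}(AA^\top)=\frac d{\varphi_d}-j_q\Big\|\bar mA-\frac{j_p}{j_q}I_d\Big\|_F^2. \tag{10}$$

Hence $\rho\ge\varphi_d$. $\square$

*Proof of Theorem 3.2 a).* Here $\rho=\varphi_d$, so (10) forces $\bar mA=(j_p/j_q)I_d$. In particular $\bar m>0$. Replace $m$ by $m/\bar m$ and put $b=m-1$. Then (6) gives (4), and $b$ satisfies the bound (9).

Let $\Pi(x)=(1+|x|^2)^{-d}$ on $\mathbb R^d$. Its first and second derivatives are bounded by $C\Pi$, and $\Pi(x+x')\le C\Pi(x)(1+|x'|)^{2d}$. For $R\ge1$ define

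$$\nu_R(\tau,\zeta)=\Pi(\tau/R^2,\zeta/R)\ \text{ in (E)},\qquad\nu_R(u)=\Pi(u/R)\ \text{ in (N)}.$$

The integral of $\nu_R$ is proportional to $R^{d+1}$ in (E) and to $R^d$ in (N). In the dimensions considered, therefore,

$$\int\nu_R\le CR^4. \tag{11}$$

Taylor's formula gives, uniformly in $y$, $u$ and $R$,

$$\nu_R(y-u)=\nu_R(y)-u^\top\nabla\nu_R(y)+O\{R^{-2}\nu_R(y)(1+|u|)^{2d+2}\}.$$

Integrate this against $\ell(u)$. The first term vanishes because $\int\ell=0$. By Proposition 3.1, the second one vanishes in (N), and in (E) it gives $-\alpha_d\partial_\tau\nu_R=O(R^{-2}\nu_R)$. Thus

$$\Big|\int\nu_R(y-u)\ell(u)\,du\Big|\le CR^{-2}\nu_R(y).$$

Bounded translations change $\nu_R$ by bounded factors, uniformly in $R$. Using successively (7), (4) and the last bound,

$$\int\nu_Rb^2\le C\int\nu_RQ_b\le2C\int\nu_R\,\mathcal Lb\le C'R^{-2}\int\nu_R|b|. \tag{12}$$

These integrals are finite, and Fubini's theorem applies, by (9).

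By (11) and the Cauchy–Schwarz inequality, the right-hand side of (12) is at most $C(\int\nu_Rb^2)^{1/2}$. Hence $\int\nu_Rb^2$ is bounded. Since $\nu_R\uparrow1$, it follows that $b\in L^2(\mathbb R^d)$.

Split the last integral of (12) at $|y|=M$, and use (11) again on the outer part:

$$\int\nu_Rb^2\le CR^{-2}\int_{|y|\le M}|b|+C\Big(\int_{|y|>M}b^2\Big)^{1/2}.$$

Letting $R\to\infty$ and then $M\to\infty$ gives $b=0$ almost everywhere. $\square$

**Lemma A.3.** *Consider (E) with $d\ge4$, or (N) with $d\ge5$. There are a bounded $C^\infty$ function $v>0$ and a constant $C$ such that*

$$P_p(v^2)+P_q(v^2)\le-C\,\mathcal Lv\quad\text{on }\mathbb R^d. \tag{13}$$

*Proof.* Consider (E). On $\mathbb R\times\mathbb R^{d-1}$ let $N(t,x)=(t^2+|x|^4)^{1/4}$. This function is subadditive, and the volume of $\{N\le r\}$ is proportional to $r^{d+1}$. Let $H$ be the fundamental solution of $\partial_t-\Delta_x$ which vanishes for $t\le0$. It satisfies $0\le H\le CN^{-(d-1)}$. Define the space-time convolution

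$$V=H*N^{-4}.$$

Both factors are locally integrable, the second one because $d+1>4$. The integrand is $O(N^{-(d+3)})$ at infinity, which is integrable there. Hence $V$ is locally integrable, and it is finite and positive outside the origin. By scaling, $V(r^2t,rx)=r^{-2}V(t,x)$. It solves $(\partial_t-\Delta_x)V=N^{-4}$ in the sense of distributions, so it is smooth outside the origin, by hypoellipticity of the heat operator.

Let $V_0$ be the convolution of $V$ with a smooth, compactly supported probability density. Then $V_0$ is smooth and positive. By homogeneity, for $i+|a|\le3$,

$$|\partial_t^i\partial_x^aV_0|\le C(1+N)^{-2-2i-|a|},\qquad(\partial_t-\Delta_x)V_0\ge C^{-1}(1+N)^{-4}. \tag{14}$$

For $R\ge1$ put

$$\Phi_R(\tau,\zeta)=\Big(-\frac{\sigma_d\,\tau}{\alpha_dR^2},\frac\zeta R\Big),\qquad v=V_0\circ\Phi_R,\qquad w=(1+N\circ\Phi_R)^{-4}.$$

Uniformly in $R$, it holds that $v^2\le Cw$ and $w(\eta+u)\le Cw(\eta)(1+|u|)^4$. By (14), the derivatives $\partial_\tau^2v$, $\partial_\tau\nabla_\zeta v$ and all third derivatives of $v$ are bounded by $CR^{-3}w$. Taylor's formula with third order remainder and Proposition 3.1 give

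$$-\mathcal Lv=-\alpha_d\partial_\tau v-\sigma_d\Delta_\zeta v+O(R^{-3}w)=\frac{\sigma_d}{R^2}\{(\partial_t-\Delta_x)V_0\}\circ\Phi_R+O(R^{-3}w).$$

Fix $R$ large. By (14), $-\mathcal Lv$ is then at least a positive multiple of $w$. On the other hand $P_p(v^2)+P_q(v^2)\le Cw$, and (13) follows.

In (N) take $V_0(x)=(1+|x|^2)^{-1}$, $v(u)=V_0(u/R)$ and $w=v^2$. Then $-\Delta V_0\ge2(d-4)V_0^2$, and the third derivatives of $V_0$ are bounded by $CV_0^2$. The same expansion proves (13). $\square$

*Proof of Theorem 3.2 b).* Let $m=1+b$ with $b=-\varepsilon v$, where $v$ is given by Lemma A.3 and $0<\varepsilon\sup v\le\min(\delta,\frac15)$. With $b$ evaluated at $\eta+U$ and $\xi=\mathrm E[bh]$, put

$$B(\eta)=\frac{J(\eta)}{j_p}-I=\frac{\mathrm E[b\,hs^\top]}{j_p},\qquad S(\eta)=\frac{K(\eta)}{j_q}-I=\frac{\mathrm E[(2b+b^2)hh^\top]-\xi\xi^\top}{j_q}.$$

Both matrices are symmetric, with spectral norm at most $\frac12$. Also $\|B\|_F\le dP_p|b|$ and $\|S\|_F\le3dP_q|b|$. By (P1), $\operatorname{tr}(S-2B)=d(Q_b-2\mathcal Lb)$.

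Let $M=S-2B+14B^2+S^2$. These bounds, Jensen's inequality and (13) give

$$\frac1d\operatorname{tr}M\le2\varepsilon\mathcal Lv+C\varepsilon^2\{P_p(v^2)+P_q(v^2)\}\le(2\varepsilon-C'\varepsilon^2)\mathcal Lv .$$

Since $\mathcal Lv<0$ everywhere, $\varepsilon$ can be fixed so that $\operatorname{tr}M(\eta)<0$ for every $\eta$.

Next, any symmetric matrices $B_0,S_0$ with spectral norm at most $\frac12$ satisfy

$$(I+B_0)^{-1}(I+S_0)(I+B_0)^{-1}\preceq I+S_0-2B_0+14B_0^2+S_0^2. \tag{15}$$

Indeed, with $Z=B_0(I+B_0)^{-1}$ the left-hand side equals

$$I+S_0-2Z-(ZS_0+S_0Z)+Z(I+S_0)Z .$$

Inequality (15) then follows from $-2Z\preceq-2B_0+4B_0^2$, from $-(ZS_0+S_0Z)\preceq Z^2+S_0^2$, from $Z(I+S_0)Z\preceq\frac32Z^2$ and from $Z^2\preceq4B_0^2$.

For any $(\mathbb X,\beta)$, reparametrize so that $G=I_k$, and apply (15) to $B_0=[B]$ and $S_0=[S]$. By (P3), $\Sigma_m\preceq\varphi_d(I+[M])$. Summing the diagonal blocks,

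$$\sum_{l=1}^d\Sigma_{m,ll}\preceq\varphi_d\Big\{dI_k+\frac1n\sum_{i=1}^n\operatorname{tr}M(\eta_i)\,x_ix_i^\top\Big\}\prec d\,\varphi_dI_k .$$

This is (3). $\square$

*Proof of Theorem 4.1.* Let $\Omega=[-R/2,R/2]$.

*Upper bound.* Fix $\theta\in(0,1)$. Let $b_0$ be a smooth, compactly supported function equal to $2\theta\pi\alpha\tan(\theta\pi x)$ on $[-\frac12,\frac12]$. On that interval, $2\alpha b_0'-b_0^2=4\theta^2\pi^2\alpha^2$.

Take $m=1+b$ with $b(y)=R^{-1}b_0(y/R)$, which is a scale for large $R$. Uniformly, $\mathcal Lb=\alpha b'+O(R^{-3})$ and $Q_b\le P_q(b^2)=b^2+O(R^{-3})$. Hence $2\mathcal Lb-Q_b\ge\kappa$ on $\Omega$, for a number $\kappa=4\theta^2\pi^2\alpha^2R^{-2}+O(R^{-3})$. By (P1) and (P3),

$$\frac{[K]}{j_q}\preceq2\frac{[J]}{j_p}-(1+\kappa)I\preceq\frac{[J]^2}{(1+\kappa)j_p^2}.$$

Thus $\rho_R(m)\le\varphi/(1+\kappa)$. Let $R\to\infty$ and then $\theta\to1$.

*Lower bound.* Let $\rho=\rho_R(m)<\infty$. The number $A$ of Lemma A.1 is positive, and after rescaling $m$ it equals $j_p/j_q$. By (6), with $b=m-1$ and $\kappa=\varphi/\rho-1$,

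$$2\mathcal Lb-Q_b\ge\kappa\quad\text{on }\Omega. \tag{16}$$

By (5), $K$ is bounded on $\Omega$, and hence so is $Q_b$.

The function $\ell+\alpha f_q'$ has zero integral and zero first moment. It is therefore the second derivative of a function $\ell_2$ which is $O(e^{pu})$ at $-\infty$, and $O(\exp\{-p'e^u\})$ at $+\infty$ for every $p'<p$. Since $2p>q$, the functions $\ell_2^2/f^q$, $\ell^2/f^q$ and $f_q^2/f^q$ are integrable.

Let $\eta^*=\eta-1$ for $\eta\ge0$ and $\eta^*=\eta+1$ otherwise. For $R\ge2$ this maps $\Omega$ into itself. By (8) and the Cauchy–Schwarz inequality,

$$\int|b(\eta+u)|\,(|\ell_2|+|\ell|+f_q)(u)\,du\le C\{Q_b(\eta)+Q_b(\eta^*)\}^{1/2}. \tag{17}$$

For $\epsilon>0$ let $\nu$ be the density on $[-\frac12,\frac12]$ proportional to $\cos^4(\pi x)/\{\epsilon+\cos^2(\pi x)\}$. Extended by zero, it is $C^2$, even and unimodal. The integrals $I_1=\int\nu'^2/\nu$ and $I_2=\int\nu''^2/\nu$ are finite, and $I_1\to4\pi^2$ as $\epsilon\to0$, by dominated convergence.

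Put $\nu_R(\eta)=R^{-1}\nu(\eta/R)$ and $a=(\int\nu_RQ_b)^{1/2}$. For large $R$, $\nu_R(\eta)\le2\nu_R(\eta^*)$, so that $\int\nu_R(\eta)Q_b(\eta^*)\,d\eta\le4a^2$. Integrating by parts in the convolution of $\nu_R$ with $\ell=\ell_2''-\alpha f_q'$ gives

$$\int\nu_R\,\mathcal Lb=-\alpha\int\nu_R'\,P_qb+\int\nu_R''(\eta)\int b(\eta+u)\ell_2(u)\,du\,d\eta ,$$

with absolute convergence by (17). Now integrate (16) against $\nu_R$. By $|P_qb|\le Q_b^{1/2}$, (17) and the Cauchy–Schwarz inequality,

$$\kappa\le2a\Big(\frac{\alpha\sqrt{I_1}}R+\frac{C\sqrt{I_2}}{R^2}\Big)-a^2\le\Big(\frac{\alpha\sqrt{I_1}}R+\frac{C\sqrt{I_2}}{R^2}\Big)^2.$$

The constant does not depend on $m$. Letting $R\to\infty$ and then $\epsilon\to0$ gives the lower bound.

*Power scales.* The first claim is a Kantorovich inequality. Let $D(\eta)=e^{-c\lambda\eta}$ and $a=\cosh(c\lambda R/2)$, so that $\Sigma_{m_c}=\omega_c[D]^{-1}[D^2][D]^{-1}$. On $\Omega$ it holds that $D^2\le2aD-1$, with equality at the endpoints. Therefore

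$$[D^2]\preceq2a[D]-I\preceq a^2[D]^2,$$

and $\rho_R(m_c)\le\omega_ca^2$. There is a probability on the two endpoints under which $D$ has mean $1/a$, and then $D^2$ has mean $1$. Lemma A.1 a) gives the opposite inequality.

The function $c\mapsto\omega_c$ is smooth near zero. By (P1), the derivative of $\log\omega_c$ at zero is $2\lambda\{\mu(p)-\mu(q)\}=2\lambda\alpha$. Only exponents with $\rho_R(m_c)\le\varphi$ need be considered. Since $\omega_c\ge1$, they satisfy $c=O(1/R)$. Then $\omega_c=\varphi+O(1/R)$, which forces $cR\to0$. Uniformly for such exponents,

$$\log\{\rho_R(m_c)/\varphi\}=2\alpha c\lambda+\tfrac14(c\lambda R)^2\{1+o(1)\}.$$

The minimum is $-4\alpha^2R^{-2}\{1+o(1)\}$, attained asymptotically at $c\lambda=-4\alpha/R^2$. $\square$

*Proof of Theorem 5.1.* Let $Z_\eta(u)=m(\eta+u)h(u)/J(\eta)$, so that $\mathcal{IF}_{m,\eta}=Z_\eta-\mathrm E[Z_\eta]$ and $\mathrm E[Z_\eta s]=1$. By (P2), the functions $Z_\eta$ are bounded in $L^2(f)$.

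Write $J(\eta)=\int m(y)(s^2f^p)(y-\eta)\,dy$, and note that $(s^2f^p)'=(2e^u-ps^2)hf$. For $\eta\in[a,a']$, the derivative of the integrand is dominated by a multiple of the sum of the integrands at $a-1$ and $a'+1$. Differentiation under the integral is thus allowed, and

$$J'(\eta)/J(\eta)=-\mathrm E[Z_\eta(U)\{2e^U-ps^2(U)\}].$$

This is bounded in $\eta$, so $\Lambda=\log J$ is Lipschitz.

For an integer $n\ge1$, the function

$$D_n(x)=\frac{\Lambda(x-n)+\Lambda(x+n)}2-\frac1{2n}\int_{-n}^n\Lambda(x+t)\,dt$$

is the derivative of the bounded function $x\mapsto\frac1{2n}\int_{-n}^nt\,\Lambda(x+t)\,dt$. Hence $D_n(x_n)\le1$ for some $x_n$.

Let $\Omega_n=[x_n-n,x_n+n]$, let $a_n$ be the slope of the chord of $\Lambda$ over $\Omega_n$, and put $w_n(\eta)=J(\eta)e^{-a_n\eta}$. The slopes are bounded, and the functions $\log w_n$ are uniformly Lipschitz. The function $w_n$ has the same value at both ends of $\Omega_n$. By Jensen's inequality, $\int_{\Omega_n}w_n$ is at least $2n/e$ times that value. For fixed $z$, it follows that

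$$\int_{\Omega_n\triangle(\Omega_n+z)}w_n=O(1/n)\int_{\Omega_n}w_n. \tag{18}$$

Define

$$M_n(u)=\int_{\Omega_n}e^{-a_n\eta}m(\eta+u)\,d\eta\Big/\int_{\Omega_n}w_n .$$

Then $M_nh$ is the mixture of the functions $Z_\eta$ with density proportional to $w_n$ on $\Omega_n$. Along a subsequence, $a_n\to a$ and $M_nh$ converges weakly in $L^2(f)$ to a function, which is written $Mh$. This limit lies in the closed convex hull of the $Z_\eta$, and $\mathrm E[Mhs]=1$.

Fix $z$ and a bounded function $\chi$ whose support is compact and avoids $0$ and $-z$. Then $|\int\chi(u)m(\eta+u)\,du|\le CJ(\eta)$. By (18),

$$\int\chi(u)\{M_n(u+z)-e^{a_nz}M_n(u)\}\,du=O(1/n).$$

In the limit, $M(u+z)=e^{az}M(u)$ for almost every $u$. Since $z$ is arbitrary, $M$ is almost everywhere a multiple of $e^{au}$, and the multiple is fixed by $\mathrm E[Mhs]=1$.

Put $c=-a/\lambda$. The condition $Mh\in L^2(f)$ means $2a+q>0$, that is, $c<1+\frac1{2\lambda}$. Moreover $Mh-\mathrm E[Mh]=\mathcal{IF}_c$. Centring is linear and continuous, so $\mathcal{IF}_c$ belongs to the stated hull. The two inequalities follow because the balls of $L^2(f)$ and of $L^\infty$ are closed convex subsets of $L^2(f)$. $\square$
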